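\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fs}{\mathsf{f}}
\newcommand{\su}{\mathsf{s}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\hra}{\hookrightarrow}
\newcommand{\rra}{\Rightarrow}
\newcommand{\vars}{\mathit{Var}}
\newcommand{\pos}{\mathit{Pos}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\core}{\mathit{core}}
\newcommand{\slot}{\mathit{slot}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
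\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Binary Chains from Counter Pairs:\\
A Criterion that is Complete up to Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Payet's recurrent pairs give a sufficient condition for the existence
of binary chains, a form of non-termination in term rewriting and logic
programming. We consider the much larger class of \emph{counter pairs}.
Such a pair consists of two rules applied at the root. The first one adds
constants to, or subtracts constants from, any number of unary counters.
The second one is arbitrary, except that it keeps the root symbol and
introduces no variable. We give an algorithm that either decides whether
a counter pair generates a binary chain, and computes a starting term if
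it does, or establishes that it does so exactly when it has a loop. The
latter outcome never occurs if the second rule tests the exact value of a
counter modified by the first, as it does in every recurrent pair.
Positive answers carry over to any rewrite relation that is closed under
substitutions and realises the pair. We also show that the exception for
loops cannot be removed, and that no such algorithm exists if the first
rule may reset counters.
\end{abstract}

\section{Introduction}\label{sect:intro}
The subject of this paper is the detection of infinite rewrite sequences
that are built from two finite ones. We work in the framework
of~\cite{payet24}, where a set of terms is equipped with a family of
rewrite relations $\rra_\pi$ and where $\rra_w$ stands for rewriting along
a finite sequence $w$ of indices. A \emph{binary chain} is an infinite
sequence
\[a_0 \rra_{w_1}^{n_0} b_0 \rra_{w_2} a_1 \rra_{w_1}^{n_1} b_1
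\rra_{w_2} a_2 \rra_{w_1}^{n_2} \cdots\]
The numbers $n_i$ may be unbounded, so binary chains can exist in systems
that have no loop. We first recall the criterion of~\cite{payet24}
(Section~\ref{sect:intro-rp}), then illustrate what it leaves out
(Section~\ref{sect:intro-cp}) and describe our results
(Section~\ref{sect:intro-res}).

\subsection{Recurrent Pairs}\label{sect:intro-rp}
Let $\su$ be a unary symbol, let $t\in\{x,\zero\}$ and consider the rules
\begin{equation}\label{eq:rp}
r_1=\big(\fs(x,\su^{e_0}(y)),\ \fs(\su^{e_1}(x),y)\big)\qquad
r_2=\big(\fs(x,\su^{e_2}(\zero)),\ \fs(\su^{e_3}(t),\su^{e_4}(x))\big).
\end{equation}
A \emph{recurrent pair} consists of two finite rewrite sequences whose
endpoints have this shape, with $e_0=1$ and $e_4\geq e_2$, once $\fs$,
$\su$ and $\zero$ have been replaced by a context with two kinds of holes,
a ground context and a ground term, respectively. The main result
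of~\cite{payet24} is that a recurrent pair yields a binary chain, provided
that rewriting is closed under substitutions.

This condition is only sufficient. Moreover, it involves exactly two
counters, and it prescribes the form of both rules. As a consequence, the
chains that it finds always satisfy a first-order recurrence
$n_{i+1}=\alpha n_i+\beta$ for $i\geq1$, with $\alpha,\beta\in\nat$.

\subsection{Counter Pairs}\label{sect:intro-cp}
In a \emph{counter pair}, $\fs$ has any arity, the first rule has the form
\[\big(\fs(\su^{l_1}(x_1),\dots,\su^{l_k}(x_k)),\
\fs(\su^{m_1}(x_1),\dots,\su^{m_k}(x_k))\big)\]
and the second one is any rule $\big(\fs(\dots),\fs(\dots)\big)$ that
introduces no variable. So, the second rule may permute, copy, erase and
compare subterms, and it may use other function symbols at any depth. We
say that the pair is \emph{perpetual} if its two rules, applied at the
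root, generate a binary chain. This is exactly the condition under which
the shape of the pair is a sound criterion for binary chains, whatever
contexts replace its symbols (Lemma~\ref{lem:realisation}). In the
examples, we write $n$ for $\su^n(\zero)$.

\begin{example}\label{ex:fib}
Consider the counter pair
\[r_1=\big(\fs(\su(x),\su(x'),y,z),\ \fs(x,x',\su(y),\su(z))\big)\qquad
r_2=\big(\fs(\zero,x',y,z),\ \fs(y,y,\su(z),\zero)\big).\]
From $\fs(n,n,m,0)$, one can apply $r_1$ exactly $n$ times and then $r_2$,
which gives $\fs(n+m,n+m,n+1,0)$. Hence, the pair is perpetual. The numbers
$n_i$ satisfy $n_{i+2}=n_{i+1}+n_i+1$. We will see that root rewriting with
these rules admits no loop, no recurrent pair and no regular set of the
kind used in~\cite{endrullisZ15}.
\end{example}

\begin{example}\label{ex:sqrt}
Consider the counter pair
\[r_1=\big(\fs(\su(x),\su(y),z),\ \fs(x,y,\su^3(z))\big)\qquad
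r_2=\big(\fs(\zero,y,z),\ \fs(y,\su(z),\zero)\big).\]
In a binary chain, the positive integers $k_i=n_i+1$ would satisfy
$k_{i+2}=3k_i-k_{i+1}$ for $i\geq1$. The characteristic roots are
$(-1\pm\sqrt{13})/2$, so this recurrence has positive real solutions.
However, the roots are conjugate, hence both occur in every non-zero
integer solution, and the negative one dominates. Therefore, the pair is
not perpetual.
\end{example}

\subsection{Results}\label{sect:intro-res}
Our main result (Theorem~\ref{thm:main}) is an algorithm that halts on
every counter pair with one of three correct answers: the pair is
perpetual, and a starting term is provided; the pair is not perpetual; or
the pair is perpetual if and only if it has a loop. So, among counter
pairs, it detects \emph{all} the perpetual ones that a search for loops
must miss. The third answer is never given when $r_2$ tests the exact
value of a counter that $r_1$ modifies. For such pairs, which include the
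shapes of all recurrent pairs and both examples above, we get a decision
procedure. For the rules~\eqref{eq:rp}, with any $e_0\geq1$ and no other
constraint on the exponents, we also give a necessary and sufficient
condition in closed form (Proposition~\ref{prop:two}).

The theorem is sharp in two respects. The third answer cannot be
eliminated, because perpetuality of counter pairs is undecidable
(Theorem~\ref{thm:undec}). So, in this class, undecidability is due to
loops rather than to non-looping chains. Moreover, if $r_1$ may reset
counters, then no algorithm with these three answers exists
(Theorem~\ref{thm:reset}).

The arithmetic engine of the algorithm is the decision procedure of
Hosseini, Ouaknine and Worrell~\cite{hosseiniOW19} for integer linear
loops. We give no complexity bound and no implementation.

\subsection{Content of the Paper}
Section~\ref{sect:prel} fixes notations and states the results that we
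borrow. Section~\ref{sect:pairs} defines counter pairs, and
Section~\ref{sect:systems} reduces them to systems with finitely many
counters. The criterion is proved in Section~\ref{sect:chains} and its
limits in Section~\ref{sect:limits}. Section~\ref{sect:rel} discusses
related work and Section~\ref{sect:concl} concludes.

\section{Preliminaries}\label{sect:prel}

\subsection{Terms and Abstract Reduction Systems}
We follow~\cite{baaderN98} for terms, positions and substitutions. The
root position is $\epsilon$, the subterm of $t$ at $p\in\pos(t)$ is $t|_p$,
and $p$ is a \emph{variable position} of $t$ if $t|_p$ is a variable.
Relations are composed from left to right. Vectors are compared
componentwise.

An \emph{abstract reduction system} (ARS) is here a family
$(\rra_\pi)_{\pi\in\Pi}$ of binary relations on terms. For
$w=\langle\pi_1,\dots,\pi_n\rangle$, we let
${\rra_w}={\rra_{\pi_1}}\circ\dots\circ{\rra_{\pi_n}}$. The ARS is
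\emph{closed under substitutions} if $a\rra_w b$ always implies
$a\theta\rra_w b\theta$. A \emph{binary chain} is an infinite
$({\rra_{w_1}^*}\circ{\rra_{w_2}})$-chain.

A \emph{rule} is a pair of terms $r=(u,v)$ with
$\vars(v)\subseteq\vars(u)$. It defines the root rewrite relation
${\hra_r}=\{(u\theta,v\theta)\mid\theta\text{ is a substitution}\}$, which
is a partial function. Both root rewriting and ordinary term rewriting
are closed under substitutions. Moreover, an infinite root rewrite
sequence is also an infinite derivation of the logic program that
consists of the same rules~\cite[Section~3]{payet24}. This is how
our positive answers apply to term rewriting and to logic programming.

\subsection{Results from the Literature}
We use Dickson's lemma (every infinite sequence $\bx_0,\bx_1,\dots$ in
$\nat^k$ has $\bx_i\leq\bx_j$ for some $i<j$) and the following three
theorems. A \emph{polyhedron} is a subset of $\Q^k$ given by finitely many
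inequalities $g(\bz)\geq0$, where $g$ is affine with rational coefficients.

\begin{theorem}[Semi-unification~\cite{kapurMNS91}]\label{thm:semi}
Given terms $u$ and $v$, it is decidable whether $v\mu=u\mu\theta$ for some
substitutions $\mu$ and $\theta$.
\end{theorem}

\begin{theorem}[\cite{hosseiniOW19}]\label{thm:how}
Given $A\in\Z^{k\times k}$ and a polyhedron $G\subseteq\Q^k$, it is decidable
whether some $\bz\in\Z^k$ satisfies $A^i\bz\in G$ for all $i\in\nat$.
\end{theorem}

\begin{theorem}[Skolem--Mahler--Lech, see~\cite{everest03}]\label{thm:sml}
Let $E$ be a finite set of non-zero algebraic numbers such that no quotient
of two distinct elements is a root of unity. Let $p_\lambda$, $\lambda\in E$,
be polynomials with algebraic coefficients, not all zero. Then,
$\sum_{\lambda\in E}p_\lambda(i)\lambda^i=0$ for only finitely many $i\in\nat$.
\end{theorem}

\section{Counter Pairs}\label{sect:pairs}

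\begin{definition}\label{def:perpetual}
A \emph{chain} of a pair of rules $(r_1,r_2)$ is an infinite sequence
\[a_0\hra_{r_1}^{n_0}b_0\hra_{r_2}a_1\hra_{r_1}^{n_1}b_1\hra_{r_2}\cdots\]
Its \emph{schedule} is $(n_i)_{i\in\nat}$. The pair is \emph{perpetual} if it
has a chain. It \emph{has a loop} if $a\hra_w a\theta$ for some term $a$,
some substitution $\theta$ and some finite sequence $w$ over $\{r_1,r_2\}$
that contains $r_2$.
\end{definition}

\begin{definition}\label{def:counter-pair}
Let $\su$ be a unary symbol and $\fs\neq\su$ be a symbol of arity $k\geq1$.
A \emph{counter pair} is a pair of rules
\[r_1=\big(\fs(\su^{l_1}(x_1),\dots,\su^{l_k}(x_k)),\
\fs(\su^{m_1}(x_1),\dots,\su^{m_k}(x_k))\big)\qquad r_2=(u,v)\]
where $x_1,\dots,x_k$ are distinct variables, $l_j,m_j\in\nat$, and $u$ and
$v$ have root symbol $\fs$. It is \emph{tested} if, for some $j$ with
$l_j\neq m_j$, the $j$-th argument of $u$ is not of the form $\su^n(x)$ with
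$n\in\nat$ and $x$ a variable.
\end{definition}

\subsection{Realisations}
A \emph{homomorphism} $h$ assigns to each symbol $\gs$, of arity $n$, a term
$h_\gs$ that may contain any number of occurrences of the holes
$\square_1,\dots,\square_n$. It acts on terms by $h(x)=x$ and
$h(\gs(t_1,\dots,t_n))=h_\gs[h(t_1),\dots,h(t_n)]$.

\begin{definition}
Let $r_1=(u_1,v_1)$ and $r_2=(u_2,v_2)$ be rules. A \emph{realisation} of
$(r_1,r_2)$ in an ARS consists of non-empty sequences $w_1,w_2$ and a
homomorphism $h$ such that $h(u_1)\rra_{w_1}h(v_1)$,
$h(u_2)\rra_{w_2}h(v_2)$, and no variable of $r_1$ or $r_2$ occurs in any
$h_\gs$.
\end{definition}

For instance, a recurrent pair is a realisation of a counter pair of the
form~\eqref{eq:rp}, and this counter pair is tested in its second argument.

\begin{lemma}\label{lem:realisation}
If $a$ starts a chain of $(r_1,r_2)$ then, for every realisation in an ARS
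closed under substitutions, $h(a)$ starts an infinite
$({\rra^*_{w_1}}\circ{\rra_{w_2}})$-chain. Conversely, if every such
realisation has an infinite $({\rra^*_{w_1}}\circ{\rra_{w_2}})$-chain, then
$(r_1,r_2)$ is perpetual.
\end{lemma}
\begin{proof}
Consider a step $u_j\sigma\hra_{r_j}v_j\sigma$ and let
$\sigma'=\{x\mapsto h(x\sigma)\mid x\in\vars(u_j)\}$. As $\sigma'$ does not
affect the terms $h_\gs$, we have $h(u_j\sigma)=h(u_j)\sigma'$ and
$h(v_j\sigma)=h(v_j)\sigma'$. So, $h(u_j\sigma)\rra_{w_j}h(v_j\sigma)$, and
the first claim follows. For the second one, take the ARS
$(\hra_{r_1},\hra_{r_2})$, $w_j=\langle r_j\rangle$ and the identity
homomorphism.
\end{proof}

Of course, a particular ARS may be non-terminating although it realises
a pair that is not perpetual.

\subsection{Loops}
A pair that has a loop is perpetual, since
$a\hra_w a\theta\hra_w a\theta^2\hra_w\cdots$. The next lemma is a converse
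for periodic sequences of rules. Arguments of this kind are well known,
see for instance~\cite{schreyeVB90}.

\begin{lemma}\label{lem:loop}
Let $w$ be a non-empty finite sequence of rules such that an infinite
$\hra_w$-chain exists. Then, one can compute a term $T$ and a substitution
$\theta$ such that $T\hra_w T\theta$ and every term that starts an infinite
$\hra_w$-chain is an instance of $T$. All function symbols of $T$ occur
in $w$.
\end{lemma}
\begin{proof}
For $n\geq1$, let $D_n$ be the domain of $\hra_w^n$. Take variable-disjoint
copies $(u_1,v_1),(u_2,v_2),\dots$ of the $n|w|$ rules of $w^n$, and a most
general unifier $\mu$ of the equations $v_j=u_{j+1}$. It exists because
$D_n\neq\emptyset$, and $D_n$ is the set of instances of $T_n=u_1\mu$.

We have $D_1\supseteq D_2\supseteq\cdots$, and these sets have a common
element. Only finitely many terms, up to renaming, are more general than
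this element. Hence, $D_n=D_{n+1}$ for some $n$, which can be found by
comparing $T_n$ and $T_{n+1}$. As $D_{j+1}$ is the preimage of $D_j$ under
$\hra_w$, we get $D_j=D_n$ for all $j\geq n$. Let $T=T_n$. Since
$T\in D_{n+1}$, its $\hra_w$-successor is in $D_n$, so it is an instance
of $T$.
\end{proof}

\section{Counter Systems}\label{sect:systems}
The second rule of a counter pair can store an unbounded number of towers
$\su^n$ inside a term, and it can compare subterms of unbounded size. We
show that, nevertheless, finitely many counters describe its chains.

\begin{definition}\label{def:system}
A \emph{counter system} consists of a finite set $I$, vectors
$\bl,\bmm\in\nat^I$ and $\bc\in\Z^I$, a matrix $F\in\nat^{I\times I}$ and a
finite set $\Gamma$ of constraints on a vector $\by$. Each constraint is a
lower bound $\by(p)\geq\gamma$ or an equation $\bg\cdot\by=\gamma$, with
$p\in I$, $\bg\in\Z^I$ and $\gamma\in\Z$. We let $\bd=\bmm-\bl$. A \emph{run}
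with \emph{schedule} $(n_i)_{i\in\nat}$, where $n_i\in\nat$, is a sequence
$(\bx_i)_{i\in\nat}$ in $\nat^I$ such that, for all $i$ and for
$\by_i=\bx_i+n_i\bd$:
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
\item $n_i=0$, or $\bx_i\geq\bl$ and $\by_i\geq\bmm$;
\item $\by_i$ satisfies $\Gamma$;
\item $\bx_{i+1}=F\by_i+\bc$.
\end{enumerate}
\end{definition}

We note that (R1) is equivalent to $\bx_i+j\bd\geq\bl$ for all $0\leq j<n_i$,
because it suffices to check the first and the last value of $j$.

\subsection{Skeletons}
The \emph{skeleton} $\sk(t)$ of a term is obtained by erasing $\su$:
$\sk(x)=x$, $\sk(\su(t))=\sk(t)$ and
$\sk(\gs(t_1,\dots,t_n))=\gs(\sk(t_1),\dots,\sk(t_n))$ for $\gs\neq\su$. At
each position of $\sk(t)$, the term $t$ has a \emph{height} and a
\emph{core}. Write $t=\su^m(t')$ where the root of $t'$ is not $\su$. Then,
$\hgt(t,\epsilon)=m$ and $\core(t,\epsilon)=t'$. If $t'=\gs(t_1,\dots,t_n)$,
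we let $\hgt(t,jp)=\hgt(t_j,p)$ and $\core(t,jp)=\core(t_j,p)$. A term is
determined by its skeleton and its heights, and the heights can be chosen
freely.

\begin{lemma}\label{lem:decomp}
Let $\sk(a)$ be an instance of $W$, and let $p,p'\in\pos(W)$ satisfy
$W|_p=W|_{p'}$. Then, $\core(a,p)=\core(a,p')$ if and only if
\begin{itemize}
\item $\hgt(a,pq)=\hgt(a,p'q)$ for all $q\in\pos(W|_p)\setminus\{\epsilon\}$, and
\item $\core(a,pq)=\core(a,p'q)$ for all variable positions $q$ of $W|_p$.
\end{itemize}
\end{lemma}
\begin{proof}
By induction on $W|_p$. The claim is trivial for a variable. Otherwise,
both cores have the root symbol of $W|_p$. So, they are equal if and only
if, for each argument $j$, the heights and the cores at $pj$ and $p'j$ are
equal. We conclude by the induction hypothesis.
\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{prop:reduction}
Given a counter pair, one can effectively either establish that it is not
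perpetual, or construct a counter system with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The schedule of every chain of the pair is the schedule of a run.
\item For every run, one can compute from $\bx_0$ a term that starts a chain
with the same schedule.
\item If the pair is tested, then $\Gamma$ contains an equation
$\bg\cdot\by=\gamma$ with $\bg\cdot\bd\neq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $r_2=(u,v)$ and $r=(\sk(u),\sk(v))$. A step with $r_1$ preserves the
skeleton, and $b\hra_{r_2}a$ implies $\sk(b)\hra_r\sk(a)$. So, the skeletons
of $a_0,a_1,\dots$ in any chain form an infinite $\hra_r$-chain. By
Lemma~\ref{lem:loop}, an infinite $\hra_r$-chain exists if and only if
$\sk(v)\mu=\sk(u)\mu\theta$ for some $\mu,\theta$. We decide this by
Theorem~\ref{thm:semi}. If there is none, the pair is not perpetual.

Otherwise, we compute $T$ and $\theta$ from Lemma~\ref{lem:loop} for
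$w=\langle r\rangle$, and write $T=\sk(u)\mu$ and $T'=T\theta=\sk(v)\mu$. The
term $T$ has root $\fs$ and does not contain $\su$. Let $I=\pos(T)$, so that
$I\subseteq\pos(T')$. We say that a term $a$ \emph{fits} if $\sk(a)$ is an
instance of $T$, and then we let $H(a)=(\hgt(a,p))_{p\in I}$. All terms of a
chain fit.

\smallskip\noindent\emph{The first rule.}
Let $\bl$ and $\bmm$ have the entries $l_j$ and $m_j$ at position
$\langle j\rangle$, for $1\leq j\leq k$, and $0$ elsewhere. The rule $r_1$
applies to a fitting term $a$ if and only if $\hgt(a,\epsilon)=0$ and
$H(a)\geq\bl$. It adds $\bd$ to $H(a)$ and preserves the cores at all
positions other than $\epsilon$.

\smallskip\noindent\emph{The second rule.}
For each $x\in\vars(u)$, fix a position $o_x$ of $x$ in $\sk(u)$. A fitting
term $b$, with $\by=H(b)$, is an instance of $u$ if and only if
\begin{enumerate}[label=(M\arabic*),leftmargin=3.5em]
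\item $\by(p)=\hgt(u,p)$ for all non-variable positions $p$ of $\sk(u)$;
\item $\by(p)-\hgt(u,p)=\by(o_x)-\hgt(u,o_x)\geq0$ whenever $\sk(u)|_p=x$;
\item $\core(b,p)=\core(b,o_x)$ whenever $\sk(u)|_p=x$.
\end{enumerate}
Indeed, the matching substitution has to map $x$ to $\su^n(\core(b,o_x))$,
where $n=\by(o_x)-\hgt(u,o_x)$.

Suppose that $b$ fits and $b\hra_{r_2}a$. Then, $\sk(a)$ is an instance of
$T'$, so $a$ fits. Let $p\in\pos(T')$. If $p$ is a non-variable position of
$\sk(v)$, then $\hgt(a,p)=\hgt(v,p)$. Otherwise, $p=p_1q$ where
$\sk(v)|_{p_1}$ is a variable $x$ and $q\in\pos(x\mu)$. In this case, which
includes all variable positions of $T'$, we let $\omega(p)=o_xq\in I$ and we
have
\begin{equation}\label{eq:origin}
T'|_p=T|_{\omega(p)}\qquad\text{and}\qquad\core(a,p)=\core(b,\omega(p)).
\end{equation}
Moreover, $\hgt(a,p)$ is $\by(\omega(p))$ if $q\neq\epsilon$, and
$\by(o_x)-\hgt(u,o_x)+\hgt(v,p)$ if $q=\epsilon$. So, for all $p\in\pos(T')$,
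we have $\hgt(a,p)=\varphi_p(\by)$ where $\varphi_p$ is a constant or a
coordinate plus a constant. We define $F$ and $\bc$ by
$F\by+\bc=(\varphi_p(\by))_{p\in I}$.

\smallskip\noindent\emph{The constraints.}
It remains to express (M3), at all steps of a chain, in terms of $H$. Let
$R$ be the least set of pairs of positions such that
\begin{enumerate}[label=(\alph*)]
\item if $\sk(u)|_p=x$ and $q$ is a variable position of $x\mu$, then
$(pq,o_xq)\in R$;
\item if $(p,p')\in R$ and $q$ is a variable position of $T'|_p$, then
$(\omega(pq),\omega(p'q))\in R$.
\end{enumerate}
Every $(p,p')\in R$ consists of two positions of one and the same variable
in $T$. This is clear for (a). If it holds for $(p,p')$, then
$T'|_p=T'|_{p'}$ because $T'=T\theta$. So, (b) is well defined, and it
preserves the property by~\eqref{eq:origin}. In particular, $R$ is finite
and computable, and it does not involve the position $\epsilon$. We let
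$\Gamma$ consist of (M1), (M2) and the equations
\begin{enumerate}[label=(E\arabic*),leftmargin=3.5em]
\item $\by(pq)=\by(o_xq)$, for $\sk(u)|_p=x$ and
$q\in\pos(x\mu)\setminus\{\epsilon\}$;
\item $\varphi_{pq}(\by)=\varphi_{p'q}(\by)$, for $(p,p')\in R$ and
$q\in\pos(T'|_p)\setminus\{\epsilon\}$.
\end{enumerate}

\smallskip\noindent\emph{Proof of (i).}
Consider a chain. We show, by induction on the definition of $R$, that each
$(p,p')\in R$ satisfies $\core(b_i,p)=\core(b_i,p')$ for all $i$. For (a),
apply Lemma~\ref{lem:decomp} with $W=T$ to (M3). This also shows that
$H(b_i)$ satisfies (E1). Now, suppose that the claim holds for $(p,p')$. As
$r_1$ preserves these cores, we have $\core(a_{i+1},p)=\core(a_{i+1},p')$ for
all $i$. Lemma~\ref{lem:decomp} with $W=T'$, together
with~\eqref{eq:origin}, gives the claim for the pairs that (b) derives from
$(p,p')$. It also shows that $H(b_i)$ satisfies the equations (E2) for
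$(p,p')$. Hence, $\bx_i=H(a_i)$ defines a run, with $\by_i=H(b_i)$.

\smallskip\noindent\emph{Proof of (ii).}
We call a term $a$ \emph{coherent} if it fits and $\core(a,p)=\core(a,p')$
for all $(p,p')\in R$. Given a run, let $a_0$ be the term with skeleton $T$
and heights $\bx_0$. It is coherent, as its core at a variable position $p$
of $T$ is $T|_p$. Suppose that $a_i$ is coherent and $H(a_i)=\bx_i$. By (M1),
we have $\bx_i(\epsilon)=\by_i(\epsilon)=0$. So, by (R1),
$a_i\hra_{r_1}^{n_i}b_i$ where $b_i$ is coherent and $H(b_i)=\by_i$. By
Lemma~\ref{lem:decomp} with $W=T$, coherence, (a) and (E1) imply (M3).
Therefore, $b_i\hra_{r_2}a_{i+1}$ for a term with $H(a_{i+1})=\bx_{i+1}$.
Finally, $a_{i+1}$ is coherent by Lemma~\ref{lem:decomp} with $W=T'$, using
(E2), (b), \eqref{eq:origin} and the coherence of $b_i$.

\smallskip\noindent\emph{Proof of (iii).}
If the pair is tested in its $j$-th argument, take the equation (M1) for
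$p=\langle j\rangle$.
\end{proof}

\section{Binary Chains}\label{sect:chains}
Unfolding (R3) gives, for all $i,j\in\nat$,
\begin{equation}\label{eq:unfold}
\by_{i+j}=F^j\bx_i+\sum_{j'=0}^{j}n_{i+j'}\,F^{j-j'}\bd+\sum_{j'=0}^{j-1}F^{j'}\bc.
\end{equation}
We distinguish two cases, according to whether the schedule can ever
affect an equation of $\Gamma$.

\begin{definition}
A counter system is \emph{tight} if $\bg\cdot F^j\bd\neq0$ for some equation
$\bg\cdot\by=\gamma$ of $\Gamma$ and some $j\in\nat$. Otherwise, it is
\emph{loose}.
\end{definition}

By the Cayley--Hamilton theorem, it suffices to consider $j<|I|$, so
tightness is decidable.

\subsection{Loose Systems}

\begin{lemma}\label{lem:loose}
A loose counter system that has a run has a run with a periodic schedule.
\end{lemma}
\begin{proof}
By Dickson's lemma, after dropping a prefix of the run, we have
$\bx_0\leq\bx_j$ for some $j\geq1$. Let $n'_i=n_{i\bmod j}$, $\bx'_0=\bx_0$,
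$\by'_i=\bx'_i+n'_i\bd$ and $\bx'_{i+1}=F\by'_i+\bc$. As $F$ is non-negative,
we get $\bx'_i\geq\bx_{i\bmod j}$ and $\by'_i\geq\by_{i\bmod j}$ by induction
on $i$. So, $\bx'_i\in\nat^I$, and (R1) and the lower bounds of $\Gamma$ hold.
Let $\bg\cdot\by=\gamma$ be an equation of $\Gamma$. By~\eqref{eq:unfold} and
looseness, $\bg\cdot\by'_i$ depends on $\bx'_0$ and $i$ but not on the
schedule. Hence, $\bg\cdot\by'_i=\bg\cdot\by_i=\gamma$.
\end{proof}

\subsection{Tight Systems}
In a tight system, the runs will turn out to be orbits of a matrix.
Theorem~\ref{thm:how} does not apply directly, because this matrix is only
rational and (R1) is a disjunction. Moreover, we want a starting point.
The next lemma settles these three issues.

\begin{lemma}\label{lem:orbit}
Let $M\in\Q^{k\times k}$, let $G_0,G_1\subseteq\Q^k$ be polyhedra, and suppose
that a linear form $\nu$ vanishes everywhere on $G_0$ and nowhere on $G_1$.
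It is decidable whether some $\bz$ satisfies
$M^i\bz\in\Z^k\cap(G_0\cup G_1)$ for all $i\in\nat$. If so, such a $\bz$ can
be computed.
\end{lemma}
\begin{proof}
\emph{Making the matrix integral.}
The set $\Lambda=\{\bz\mid\forall i\in\nat\ M^i\bz\in\Z^k\}$ is a subgroup of
$\Z^k$ with $M\Lambda\subseteq\Lambda$. Factor the characteristic polynomial
of $M$ into monic irreducible polynomials over $\Q$, and let $\chi$ be the
product, with multiplicities, of the factors that have integer
coefficients. We claim that
\[\Lambda=\{\bz\mid\chi(M)\bz=0\text{ and }M^i\bz\in\Z^k\text{ for }0\leq i<k\}.\]
The inclusion $\supseteq$ follows by dividing each monomial by the monic
integer polynomial $\chi$. Conversely, $M$ acts on a basis of $\Lambda$ by an
integer matrix. The characteristic polynomial of that matrix divides that
of $M$, hence it divides $\chi$ by Gauss's lemma. So, $\chi(M)$ vanishes on
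$\Lambda$. By the claim, a basis of $\Lambda$ can be computed by solving
linear equations over $\Z$. The case $\Lambda=\{0\}$ is trivial. Otherwise,
by passing to coordinates in this basis, we may assume that $M$ is an
integer matrix.

\smallskip\noindent\emph{Removing the disjunction.}
Let $E_0$ consist of $1$ and the non-zero eigenvalues of $M$. Compute
$N\geq1$ such that $\zeta^N=1$ for each root of unity $\zeta$ that is a
quotient of two elements of $E_0$. Let $A=M^N$ and
$E=\{\lambda^N\mid\lambda\in E_0\}$. No quotient of two distinct elements of
$E$ is a root of unity. For every rational affine function $g$ and every
$\bz\in\Z^k$, there are unique polynomials $p_\lambda$, which are computable,
such that
\begin{equation}\label{eq:exp}
g(A^i\bz)=\sum_{\lambda\in E}p_\lambda(i)\lambda^i\qquad\text{for all }i\geq k.
\end{equation}
By Theorem~\ref{thm:sml}, for each $j<N$, the sequence $(\nu(M^jA^i\bz))_i$ is
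eventually zero or eventually non-zero. So, an orbit that stays in
$G_0\cup G_1$ eventually visits $G_0$ and $G_1$ with period $N$. As we may
drop a prefix of the orbit, a solution exists if and only if, for one of
the $2^N$ polyhedra
\[G=\{\bz\mid M^j\bz\in G_{\eta_j}\text{ for all }j<N\},
\qquad\eta_0,\dots,\eta_{N-1}\in\{0,1\},\]
the set $S=\{\bz\in\Z^k\mid\forall i\in\nat\ A^i\bz\in G\}$ is non-empty. Every
element of $S$ is a solution. Theorem~\ref{thm:how} decides whether
$S\neq\emptyset$.

\smallskip\noindent\emph{Computing a solution.}
Suppose that $S\neq\emptyset$. Let $\bz\in\Z^k$ and let $g\geq0$ be a defining
inequality of $G$. If some $p_\lambda$ in~\eqref{eq:exp} is non-zero, let
$\rho$ be the largest $|\lambda|$ with $p_\lambda\neq0$, and let $\delta$ be the
largest degree of a $p_\lambda$ with $|\lambda|=\rho$. For $|\lambda|=\rho$, let
$c_\lambda$ be the coefficient of degree $\delta$ in $p_\lambda$ (it is $0$ if
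$\lambda\notin E$). Then, $c_\rho$ is real and
\begin{equation}\label{eq:dominant}
\frac{g(A^i\bz)}{i^\delta\rho^i}=\sum_{|\lambda|=\rho}c_\lambda(\lambda/\rho)^i+o(1),
\end{equation}
with an explicit error term. We call $\bz$ \emph{good} if, for each $g$,
either all the $p_\lambda$ are zero or
$c_\rho>\sum_{|\lambda|=\rho,\,\lambda\neq\rho}|c_\lambda|$. This is decidable by
computing with algebraic numbers. For a good $\bz$, we obtain
from~\eqref{eq:dominant} an $i_0$ with $A^{i_0}\bz\in S$. So, an enumeration
of $\Z^k$ finds an element of $S$, provided that a good point exists.

To see that it does, take $\bz\in S$, and fix $g$ with some $p_\lambda\neq0$.
By~\eqref{eq:dominant}, $c_\lambda$ is the Ces\`aro limit of
$g(A^i\bz)/(i^\delta\lambda^i)$. As $g(A^i\bz)\geq0$, we get
$|c_\lambda|\leq c_\rho$ whenever $|\lambda|=\rho$, hence $c_\rho>0$. The positive
powers of $A$ modulo $2$ form a finite semigroup, so
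$A^e\equiv A^{2e}\pmod 2$ for some $e\geq1$. Let $\psi(Y)=(Y^e+Y^{2e})/2$. Then,
$Q=\psi(A)$ is an integer matrix and, $g$ being affine,
\[g(A^iQ\bz)=\tfrac12\big(g(A^{i+e}\bz)+g(A^{i+2e}\bz)\big).\]
So, replacing $\bz$ by $Q\bz$ keeps zero polynomials zero, raises no degree
and multiplies each $c_\lambda$ by $\psi(\lambda)$. Since $\psi(\rho)>0$, it
preserves $\rho$ and $\delta$. For $\lambda\in E$ with $|\lambda|=\rho$ and
$\lambda\neq\rho$, we have $\lambda^e\neq\rho^e$, hence
$|\psi(\lambda)|<\psi(\rho)$. As $Q$ does not depend on $g$, the point $Q^n\bz$
is good for all large $n$.
\end{proof}

\begin{proposition}\label{prop:tight}
It is decidable whether a tight counter system has a run. If it does, the
first vector of a run can be computed.
\end{proposition}
\begin{proof}
Choose an equation $\bg\cdot\by=\gamma$ that witnesses tightness, and the
least $j$ with $\bg\cdot F^j\bd\neq0$. When we multiply~\eqref{eq:unfold} by
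$\bg$, the terms in $n_{i+1},\dots,n_{i+j}$ vanish. So, every run satisfies
$n_i=\xi(\bx_i)$ for all $i$, where
\[\xi(\bx)=\frac{\gamma-\bg\cdot F^j\bx-\sum_{j'<j}\bg\cdot F^{j'}\bc}{\bg\cdot F^j\bd}.\]
Let $M$ be the rational matrix that maps every $(\bx,n,1)$ to
$(\bx',\xi(\bx'),1)$, where $\bx'=F(\bx+n\bd)+\bc$. Let
\begin{align*}
G_0&=\{(\bx,0,1)\mid\bx\geq0,\ \bx\text{ satisfies }\Gamma\},\\
G_1&=\{(\bx,n,1)\mid n\geq1,\ \bx\geq\bl,\ \bx+n\bd\geq\bmm,\
\bx+n\bd\text{ satisfies }\Gamma\}.
\end{align*}
For every run, the vectors $(\bx_i,n_i,1)$ form an integer orbit of $M$ in
$G_0\cup G_1$. Conversely, every such orbit satisfies (R1)--(R3). We conclude
by Lemma~\ref{lem:orbit}, where $\nu$ is the coordinate $n$.
\end{proof}

\subsection{The Criterion}
By putting these results together, we obtain our main theorem.

\begin{theorem}\label{thm:main}
There is an algorithm that halts on every counter pair with one of the
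following answers, and the answer is correct.
\begin{enumerate}[label=(\arabic*)]
\item The pair is perpetual. In this case, the algorithm also returns a
term $a$ that starts a chain. For every realisation $(w_1,w_2,h)$ of the
pair in an ARS closed under substitutions, $h(a)$ starts an infinite
$({\rra^*_{w_1}}\circ{\rra_{w_2}})$-chain.
\item The pair is not perpetual.
\item The pair is perpetual if and only if it has a loop.
\end{enumerate}
Answer (3) is never given for a tested pair.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduction}, which gives answer (2) or a counter
system. If this system is tight, Proposition~\ref{prop:tight} and properties
(i) and (ii) give answer (1) or (2). The statement about realisations is
Lemma~\ref{lem:realisation}. By (iii), the system of a tested pair is tight.

If the system is loose, we give answer (3). Indeed, suppose that the pair
is perpetual. By (i), Lemma~\ref{lem:loose} and (ii), it has a chain whose
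schedule has some period $j\geq1$. This is an infinite $\hra_w$-chain for
$w=r_1^{n_0}r_2\cdots r_1^{n_{j-1}}r_2$. So, the pair has a loop by
Lemma~\ref{lem:loop}. The converse holds for every pair.
\end{proof}

As loops can be enumerated, we get:

\begin{corollary}\label{cor:main}
Perpetuality is decidable for tested counter pairs and semi-decidable for
all counter pairs. Every perpetual counter pair without a loop receives
answer~(1).
\end{corollary}

For the shape of recurrent pairs, the criterion has a closed form.

\begin{proposition}\label{prop:two}
Consider the pair~\eqref{eq:rp} with $e_0\geq1$ and arbitrary
$e_1,\dots,e_4\in\nat$. Let $\eta=1$ if $t=x$ and $\eta=0$ if $t=\zero$. Let
$\alpha=\eta e_0+e_1$ and $\beta=e_3+(1-\eta)(e_4-e_2)$. The pair is perpetual
if and only if
\begin{enumerate}[label=(\alph*)]
\item $(e_0-\alpha)n=\beta$ and $e_0n\geq e_4-e_2$ for some $n\in\nat$, or
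\item $e_0$ divides $\alpha$ and $\beta$, and either $\alpha>e_0$, or
$\alpha=e_0$ and $\beta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
In a chain, let $k_i=\hgt(b_i,\langle1\rangle)$. Then,
$e_0n_{i+1}=k_i+e_4-e_2$ and $k_{i+1}=\eta k_i+e_3+e_1n_{i+1}$. Conversely, a
solution of these equations in $\nat$ gives a chain that starts from
$\fs(\su^{k_0}(\zero),\su^{e_2}(\zero))$. By eliminating $k_i$, the pair is
perpetual if and only if some sequence $(n_i)_{i\geq1}$ in $\nat$ satisfies
\[e_0n_i\geq e_4-e_2\qquad\text{and}\qquad e_0n_{i+1}=\alpha n_i+\beta.\]
Condition (a) says that there is a constant solution. Under (b), every
large enough $n_1$ starts an increasing solution. Now, suppose that there is
a solution but no constant one. Then, the differences $n_{i+1}-n_i$ are
non-zero integers in geometric progression, with ratio $\alpha/e_0$. So, this
ratio is a positive integer, and $e_0$ also divides $\beta$. If $\alpha=e_0$,
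all the differences equal $\beta/e_0$, which must be positive.
\end{proof}

The hypotheses $e_0=1$ and $e_4\geq e_2$ of~\cite{payet24} imply (a) if
$\alpha=0$ or $(\alpha,\beta)=(1,0)$, and (b) in all the other cases.

\begin{example}[Example~\ref{ex:fib} continued]\label{ex:fib-2}
The pair is tested and perpetual, so it receives answer (1). Consider any
infinite sequence of root steps with its rules. It uses $r_2$ infinitely
often. From the third use on, $r_2$ produces terms $\fs(n,n,m,0)$, and
$n_{i+2}=n_{i+1}+n_i+1$. Hence, $n_i\to\infty$ and $n_{i+1}/n_i$ tends to the
golden ratio. This has three consequences for the ARS
$(\hra_{r_1},\hra_{r_2})$.
\begin{itemize}
\item There is no loop, since the sequence of rules is never eventually
periodic.
\item There is no recurrent pair, whatever non-empty $w_1,w_2$ are chosen.
Such a pair would give a sequence of rules $w_1^{k_1}w_2w_1^{k_2}w_2\cdots$
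with $k_{i+1}=\alpha k_i+\beta$ and $\alpha,\beta\in\nat$. As it is not
eventually periodic, $k_i\to\infty$. As $n_i\to\infty$, the rule $r_2$ does not
occur in $w_1$ and occurs exactly once in $w_2$. But then $n_{i+1}/n_i$ tends
to the integer $\alpha$.
\item There is no non-empty regular set of terms in which each term has a
one-step successor in the set. Such a set would contain terms
$\fs(n,n,m,0)$ with $n$ arbitrarily large. By pumping, it would contain
some $\fs(n',n,m,0)$ with $n'>n$, from which rewriting stops after $n$ steps.
\end{itemize}
\end{example}

\section{Limits of the Criterion}\label{sect:limits}
A \emph{counter machine} has finitely many states, counters and
transitions. A transition $\tau$ has a source and a target state, requires
the counters of a set $Z(\tau)$ to be zero, and adds
$\delta_j(\tau)\in\{-1,0,1\}$ to each counter $j$. Counters must remain
non-negative. We use two facts. It is undecidable whether a machine with
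two counters reaches a given halting state from its initial state and zero
counters~\cite{minsky67}. Whether a counter machine halts from every
configuration is $\Pi^0_2$-complete, already for deterministic
machines~\cite{kurtzS07,benamram13}. So, the existence of an infinite
computation is not semi-decidable.

We have only two rules, so we encode the computations of a machine in the
schedule.

\subsection{Constraints on the Schedule}
We call the arguments of $\fs$ \emph{cells} and their heights \emph{values}.
We say that $r_1$ \emph{adds} $d\in\Z$ to cell $j$ if $l_j=\max(0,-d)$ and
$m_j=\max(0,d)$. This only requires the value to remain non-negative. We
use two kinds of groups of cells.
\begin{itemize}
\item A \emph{line} has cells $0,\dots,L$. The rule $r_1$ adds $d_j$ to cell
$j$. The rule $r_2$ writes $\su^c(\zero)$ in cell $0$, moves the content of
each cell $j<L$ to cell $j+1$, matches cell $L$ with $\su^g(x)$ and erases
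$x$. The value that is in cell $0$ of $a_i$, for $i\geq1$, has become
$c+\sum_{j\leq L}d_jn_{i+j}$ in cell $L$ of $b_{i+L}$, where it must be at
least $g$.
\item A \emph{wheel} has cells indexed by $\Z_p=\Z/p\Z$. The rule $r_1$ adds a
constant to each cell. The rule $r_2$ moves the content of each cell $j$ to
cell $j+1$ and adds a constant $\kappa\in\Z$ to its value, which must remain
non-negative.
\end{itemize}

Fix $p\geq1$. For a periodic sequence $(n_i)_{i\in\Z}$ in $\nat$, of any period,
and for $j\in\Z_p$, let $\mu_j$ be the mean of the $n_i$ with
$i\equiv j\pmod p$. We consider three forms of conditions, with integer
coefficients:
\begin{enumerate}[leftmargin=3.5em]
\item[(L)] $\kappa+\sum_{j\leq L}d_jn_{i+j}\geq0$ for all $i$, where $d_j\geq0$
for $j<L$;
\item[(G)] for all $i$, $n_{i+L}>0$ implies $\sum_{j<L}d_jn_{i+j}\geq1$, where
all $d_j\geq0$;
\item[(W)] $\kappa+\sum_{j\in\Z_p}d_j\mu_{j+\rho}\geq0$ for all $\rho\in\Z_p$.
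\end{enumerate}

\begin{lemma}\label{lem:gadgets}
From a non-empty finite list of such conditions, one can construct a
counter pair that is perpetual if and only if some periodic sequence
satisfies them all.
\end{lemma}
\begin{proof}
Each condition gets its own cells. For (L), take a line with $c-g=\kappa$.
For (G), take a line with $c=g=0$, except that $r_1$ has $\su(x)$ on both
sides in cell $L$. Then, $r_1$ does not change this cell but requires its
value to be positive. In both cases, the cells $j<L$ impose no constraint,
because $d_j\geq0$. For (W), take a wheel where $r_1$ adds $pd_j$ to cell $j$
and $r_2$ adds $\kappa$. The value that is in cell $i-\rho$ of $a_i$ gains
$\kappa+pd_{i-\rho}n_i$ from $a_i$ to $a_{i+1}$. For a periodic schedule, these
gains are periodic and their mean is the left-hand side of (W). So, this
value stays non-negative for a suitable initial value if and only if (W)
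holds for $\rho$.

Suppose that a periodic sequence satisfies the conditions. Fill the cells
with terms $\su^n(\zero)$, using large values in the wheels and, in the lines,
the values determined by the $n_i$ with $i<0$. This term starts a chain with
schedule $(n_i)_{i\in\nat}$.

Conversely, the arguments of the left-hand side of $r_2$ have the form
$\su^n(x)$, with distinct variables. So, the values of the cells evolve
exactly as in a counter system without equations, which is loose. If the
pair is perpetual, Lemma~\ref{lem:loose} gives a chain with a periodic
schedule. This schedule satisfies the conditions (W), and it satisfies (L)
and (G) for $i\geq1$. Hence, its periodic extension to $\Z$ satisfies all the
conditions.
\end{proof}

Consider a formula built with $\land$ and $\lor$ from atoms $n_{i-j}>0$, where
$j\geq1$. By putting it in conjunctive normal form, we can require it for
all $i$ with conditions (L). Similarly, we can require it for all $i$ such
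that $n_i>0$ with conditions (G).

\subsection{Frames}
Given a machine with $K$ transitions, let $p=10(K+3)$. We cut schedules into
\emph{frames} of length $p$. We assign the $K+2$ \emph{slots}
$10,20,\dots,p-10$ first to the transitions and then to two counters. In
$\Z_p$, let $B=\{0,1,3\}$ be the set of \emph{markers}, and let $U$ consist of
the markers and the slots. Each of the differences $\pm1,\pm2,\pm3$ is
realised by exactly one ordered pair of elements of $U$. Therefore,
\begin{equation}\label{eq:marker}
\text{for all }\rho\neq0\text{ in }\Z_p,\text{ at least two elements of }
\rho+B\text{ are outside }U.
\end{equation}

\begin{theorem}\label{thm:undec}
Perpetuality of counter pairs is undecidable. Hence, answer (3) cannot be
removed from Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Take a machine with two counters. Add a new state $q_0$ with two outgoing
transitions. One leads to the initial state and has no effect. The other,
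$\iota$, leads to $q_0$, has no effect and requires both counters to be zero.
In the halting state, allow the machine to decrement the counters and to go
to $q_0$. We call \emph{excursion} a computation from $(q_0,0,0)$ to itself
that uses a transition other than $\iota$. The original machine halts if and
only if there is an excursion. By Lemma~\ref{lem:gadgets}, it suffices to
give conditions that have a periodic solution exactly in this case.

\smallskip\noindent\emph{The conditions.}
We say that the window $W_i=\{i-p,\dots,i-1\}$ is \emph{marked at}
$\rho\in\Z_p$ if $n_{i'}>0$ for the three $i'\in W_i$ whose residue is in
$\rho+B$. We require:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item every $W_i$ is marked at some $\rho$;
\item if $n_i>0$, then $W_i$ is marked at some $\rho\in i-U$;
\item $\sum_j\mu_j\leq9/2$.
\end{enumerate}
These are expressible by (L), (G) and (W), respectively. Next, let
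$y_\tau(i)=n_{i+\slot(\tau)}$ for each transition $\tau$, and
$z_j(i)=n_{i+\slot(j)}$ for $j=1,2$. Let $\sigma_i$ be the sum of the $n_{i'}$
such that $i'\in W_i$ and $i'-i\notin U$. For all $i$ and $j=1,2$, we require:
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em,start=4]
\item $\sigma_i+\sum_\tau y_\tau(i)\geq1$;
\item $\sigma_i+\sum_{\tau\neq\tau_1}y_\tau(i)+\sum_{\tau\neq\tau_2}y_\tau(i+p)\geq1$,
whenever the target of $\tau_1$ is not the source of $\tau_2$;
\item $z_j(i+p)\leq\sigma_i+z_j(i)-1+\sum_\tau(1+\delta_j(\tau))\,y_\tau(i)$;
\item $z_j(i)>0$ implies $\sigma_i+\sum_{\tau:\,j\notin Z(\tau)}y_\tau(i)\geq1$.
\end{enumerate}
Here, (C4)--(C6) have the form (L), and (C7) has the form (G) because the
slots of the counters come last. Finally, write $\mu_\tau$ for
$\mu_{\slot(\tau)}$ and consider
\begin{equation}\label{eq:means}
\sum_\tau\mu_\tau\leq1,\qquad
\sum_\tau\delta_j(\tau)\mu_\tau\leq0\quad(j=1,2),\qquad
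1-\mu_\iota+\mu_{\slot(1)}+\mu_{\slot(2)}=\tfrac12.
\end{equation}
Write~\eqref{eq:means} as a list of affine inequalities $g(\mu)\geq0$ with
integer coefficients, and let $C\in\nat$ bound all the $|g|$ on $[0,9/2]^p$.
For each $g$, we require the following condition of the form (W):
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em,start=8]
\item $g(\mu)+C\sum_{j\notin U}\mu_j\geq0$ holds for $\mu$ and for all its
cyclic rotations.
\end{enumerate}

\smallskip\noindent\emph{From an excursion to a solution.}
Remove the steps $\iota$ from the excursion. Let $N\geq1$ be the number of
remaining steps, and let $S$ be the sum, over these steps, of the values of
both counters before the step. Append steps $\iota$ until the length is
$2(N+S)$, and repeat this computation periodically. Encode each step by a
frame that starts at a multiple of $p$. It has $1$ at the markers and at the
slot of the transition, the values of the counters before the step at their
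slots, and $0$ elsewhere.

All windows are marked at $0$, so (C1) and (C2) hold. We have
$\sum_j\mu_j=4+S/(2N+2S)$, so (C3) holds. Moreover, \eqref{eq:means} holds.
This gives (C8) for $\mu$, and~\eqref{eq:marker} gives it for the other
rotations. For $i\equiv0$, (C4)--(C7) hold because the frames encode a
computation. For $i\not\equiv0$, we have $\sigma_i\geq2$ by~\eqref{eq:marker}.
As $n_{i'+p}\leq n_{i'}+1$ for all $i'$, (C4)--(C7) hold in this case too.

\smallskip\noindent\emph{From a solution to an excursion.}
The mean of the sums of the windows is $\sum_j\mu_j$. So, by (C3), some
window $W_{i_0}$ has sum at most $4$. The conditions are invariant under
shifts, hence by (C1) we may assume that it is marked at $0$. Then, it has
at most one positive entry outside $U$. We show by induction on $i\geq i_0$
that $n_i>0$ implies $i\in U$. By the induction hypothesis, $W_i$ has at most
one positive entry outside $U$. By~\eqref{eq:marker}, it can only be marked
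at $0$, so (C2) gives $i\in U$. By periodicity, the whole sequence vanishes
outside $U$.

Consequently, $\sigma_i=0$ for all $i\equiv0$, and (C8)
gives~\eqref{eq:means}. From now on, let $i\equiv0$. We use the fact that a
periodic non-negative sequence with mean at most $0$ is zero. By (C4) and
the first inequality of~\eqref{eq:means}, we have $\sum_\tau y_\tau(i)=1$. So,
each frame selects exactly one transition $\tau_i$. By (C5), these
transitions form a path. By (C6), the numbers
$z_j(i)+\delta_j(\tau_i)-z_j(i+p)$ are non-negative. Their mean is
$\sum_\tau\delta_j(\tau)\mu_\tau\leq0$, so they are zero. By (C7), the zero tests
succeed. Hence, the frames encode a periodic computation. The last equation
of~\eqref{eq:means} gives $\mu_\iota\geq1/2$, so this computation visits
$(q_0,0,0)$. If it only used $\iota$, that equation would read $0=1/2$.
Therefore, it contains an excursion.
\end{proof}

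\subsection{Resets}
A \emph{reset pair} is defined as a counter pair, except that some arguments
of the right-hand side of $r_1$ may be the constant $\zero$. We say that $r_1$
\emph{resets} these cells.

\begin{theorem}\label{thm:reset}
Perpetuality of reset pairs is not semi-decidable. Hence, no algorithm gives
a correct answer among (1), (2) and (3) for every reset pair.
\end{theorem}
\begin{proof}
Such an algorithm, combined with an enumeration of loops, would semi-decide
perpetuality. So, it suffices to construct, from a machine with any number
of counters, a reset pair that is perpetual if and only if the machine has
an infinite computation.

The \emph{frame of} $\tau$ is now the word of length $p$ that has $1$ at the
markers and at $\slot(\tau)$, and $0$ elsewhere. A \emph{code} is the
concatenation of the frames along a path of transitions. We require
$n_i\leq1$ with a line, as in (L). Then, any word over $\{0,1\}$ can be
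forbidden in $(n_i)_{i\geq1}$ with a line. Indeed, let $c$ be its number of
ones, let $d_j=-1$ at its ones and $d_j=1$ at its zeros, and let $g=1$. The
intermediate values are non-negative, and the final value is the Hamming
distance to the word. We forbid all words of length $2p$ that are not factors
of a code. By~\eqref{eq:marker}, a factor of length at least $p$ of a code
determines where the frames begin. Hence, from some point on, the schedule
of any chain is the code of an infinite path.

For each counter $j$, we add a wheel with $\kappa=0$. The rule $r_1$ adds
$\delta_j(\tau)$ to cell $\slot(\tau)$, $1$ to the cells outside $U$ and $0$ to the
others. During the frame of $\tau$, the value that starts in cell $0$ changes
once, by $\delta_j(\tau)$, and returns to cell $0$. It represents the counter.
Every other value changes at most four times during a frame, each time by
$\pm1$. By~\eqref{eq:marker}, at least two of these changes are increments.
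So, such a value never becomes negative if it is initially $2$.

For each counter $j$, we also add \emph{test cells} $0,\dots,p-1$. The rule
$r_2$ writes in test cell $0$ the same term as in cell $0$ of the wheel, shifts
the test cells as in a line, and requires test cell $p-1$ to be $\zero$. The
rule $r_1$ resets the test cells outside $U$ and the test cells $\slot(\tau)$
with $j\notin Z(\tau)$. It leaves the other test cells unchanged. A copy made
at the beginning of the frame of $\tau$ is reset if and only if
$j\notin Z(\tau)$. By~\eqref{eq:marker}, a copy made at any other time is always
reset. So, the test cells enforce the zero tests of the machine and nothing
else.

Thus, every chain yields an infinite computation. Conversely, given an
infinite computation, fill the cells with terms $\su^n(\zero)$. Use the initial
counters in the cells $0$ of the wheels, $2$ in their other cells, $0$ in the
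test cells and $2p+1$ in the lines. This term starts a chain whose schedule is
the code of the computation.
\end{proof}

\section{Related Work}\label{sect:rel}
Binary chains, recurrent pairs and the use of closure under substitutions to
treat term rewriting and logic programming together are due to
Payet~\cite{payet24}. He has returned to recurrent pairs in a workshop
paper~\cite{payet25wst}. We have not been able to consult its text. As we
recall it, it relaxes the definition and still gives a sufficient condition
with two counters, so we claim no priority for the ``if'' part of
Proposition~\ref{prop:two}. We do not know of an earlier completeness result
for a class that contains the shapes of all recurrent pairs. The other closest
works are the following.
\begin{itemize}
\item Emmes, Enger and Giesl~\cite{emmesEG12} derive rules between pattern
terms $t\sigma^n\mu$, and Payet~\cite{payet25} adapts this approach to logic
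programming. Their sufficient conditions map the parameter $n$ to an affine
function of $n$, whereas the schedules of counter pairs can obey recurrences
of higher order. These techniques also address the search for suitable
rewrite sequences in a whole program, which we do not, and they apply to
rules outside our class.
\item Endrullis and Zantema~\cite{endrullisZ15} prove non-termination with
regular sets of terms. Example~\ref{ex:fib-2} shows that, for root rewriting
with a left-linear tested pair, a regular set in which every term has a
one-step successor need not exist.
\item Termination of deterministic linear loops over the integers was studied
by Braverman~\cite{braverman06} and shown decidable by Hosseini, Ouaknine and
Worrell~\cite{hosseiniOW19}. Lemma~\ref{lem:orbit} adapts the latter result
with tools that are familiar in this area: invariant lattices, non-degenerate
subsequences, dominant roots, and convex combinations of the points of an
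orbit. Piecewise linear updates lead to undecidability~\cite{benamramGM12},
and recent preprints~\cite{lcl1,lcl2} report the same for non-deterministic
linear constraint loops over the integers. Section~\ref{sect:limits} does not
rely on these results.
\item The first rule of a counter pair is a Petri net transition.
Lemma~\ref{lem:loose} is the usual self-covering argument for well-structured
systems~\cite{finkelS01}, extended to equations that the schedule cannot
affect. The proof of Theorem~\ref{thm:undec} uses the idea that a lossy
simulation can be forced to be exact on a periodic run, which we take from
Mayr's work on lossy counter machines~\cite{mayr03}.
\end{itemize}

\section{Conclusion}\label{sect:concl}
We have extended recurrent pairs to any number of counters and to any second
rule with the same root symbol and no new variable. For this class, we have
replaced a sufficient condition by an algorithm that is exact on tested pairs
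and complete up to loops on all pairs. The exception for loops is necessary,
and the result fails if the first rule may reset counters. It remains to
determine the complexity of the tested case, and to evaluate the criterion in
combination with the unfolding techniques that produce candidate pairs.

\end{document}
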